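# Forward-Backward Algorithms for Convex Losses on Random Designs: The Condition Number Enters with Exponent 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cardinality-constrained minimization of a sum of convex losses of linear predictions, where the $n\times d$ design is random and the losses may depend on it. Let $\kappa$ be the curvature ratio of the losses. The best known efficient methods use $O(\kappa k)$ features to match the best $k$-sparse objective. We show that on anti-concentrated sub-Gaussian designs, a class that includes Gaussian designs, the correct exponent is $2/3$. Our contributions are: 1) a forward-backward algorithm that uses $O(\kappa^{2/3}k)$ features when $n\gtrsim\kappa k\log d$; 2) a variant that uses $O(n^{2/3}(k\log d)^{1/3})$ features for arbitrary convex losses, with no smoothness or strong convexity; 3) lower bounds showing that the first result is optimal up to a constant under the Small-Set Expansion Hypothesis, and that the exponent in the second is optimal if negative-spike sparse PCA is hard; 4) an unconditional lower bound of order $\kappa^{2/3}k$ for the standard forward-backward greedy algorithms on Gaussian designs.

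## 1. Introduction

Feature selection seeks a good fit that uses few variables. Given the rows $x_1,\dots,x_n\in\mathbb R^d$ of a design $X$, a standard formulation is

$$\min_{\|\beta\|_0\le k}Q(\beta),\qquad Q(\beta)=\frac1n\sum_{i=1}^n l_i(x_i^\top\beta)+\frac\mu2\|\beta\|^2. \tag{1}$$

Here $\mu\ge0$, and each $l_i:\mathbb R\to\mathbb R$ is a convex loss that absorbs the $i$th response. The problem is NP-hard in general. Efficient methods therefore select more than $k$ features, and the central issue is how many more they need to reach the value (1).

Liu, Fujimaki and Ye (2014) analyzed two forward-backward greedy methods, FoBa-obj and FoBa-gdt. Their Theorem 3 treats an isotropic sub-Gaussian design and losses, possibly all different, with curvature ratio $\kappa$. It bounds the number of selected features by $O(\kappa^3k)$. Later algorithms need only $O(\kappa k)$ (Axiotis and Sviridenko, 2021, 2022). For worst-case designs, the exponent $1$ is optimal under the Small-Set Expansion Hypothesis (Lin, Mirrokni and Woodruff, 2026).

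Those hard instances have an ill-conditioned design. In the model of Liu et al. the design is nearly an isometry on sparse vectors, and $\kappa$ comes entirely from the losses. This paper asks: **does an ill-conditioned loss cost as many features as an ill-conditioned design?** Our contributions are as follows.

**Upper Bounds.** If the one-dimensional marginals of the rows have bounded densities, the loss costs polynomially less: $O(\kappa^{2/3}k)$ features suffice. Even when $\kappa=\infty$, as for the hinge and absolute losses, $O(n^{2/3}(k\log d)^{1/3})$ suffice. Neither result assumes a statistical model or a signal-to-noise condition.

**Lower Bounds.** Under the two hardness hypotheses above, the exponent $2/3$ cannot be lowered in either bound. If anti-concentration is dropped, the exponent of $\kappa$ returns to $1$, even for isotropic sub-Gaussian rows.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $x_{i,J}$ for the restriction of $x_i$ to a set $J$, and $L=\log(2d+1)$. The operator $H_k$ keeps $k$ entries of largest magnitude, and $G$ denotes a standard Gaussian variable.

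For $K\ge1$, a design is **$K$-regular** if its rows are independent and, for all $i$, all unit $v$ and all $t>0$,

$$\mathbb E\exp\big((x_i^\top v)^2/K^2\big)\le2,\qquad \mathbb P(|x_i^\top v|\le t)\le Kt. \tag{2}$$

The standard Gaussian design is $2$-regular. Designs with i.i.d. centered sub-Gaussian entries of bounded density are also regular (Rudelson and Vershynin, 2015). The constants $A=16K^2$, $A_1$, $A_2$, $C$, and those hidden in $O(\cdot)$ in our upper bounds, depend only on $K$.

We say that $Q$ has **curvature ratio $\kappa$** if each $l_i$ is differentiable, all difference quotients of $l_i'$ lie in $[\lambda^-,\lambda^+]\subseteq[0,\infty)$, and

$$\kappa=\frac{\lambda^++\mu}{\lambda^-+\mu}<\infty.$$

This agrees with the $\kappa$ of Liu et al. up to a factor of $3$.

## 2. Related Work

Forward selection reaches the value (1) within $\varepsilon$ using $O(\kappa k\log(1/\varepsilon))$ features (Shalev-Shwartz, Srebro and Zhang, 2010). Without strong convexity, that paper gives bounds depending on a norm of the solution and on $1/\varepsilon$. FoBa was introduced for least squares by Zhang (2011) and extended by Jalali, Johnson and Ravikumar (2011) and Liu et al. (2014). Hard thresholding needs $O(\kappa^2k)$ features (Jain, Tewari and Kar, 2014), which adaptive regularization reduces to $O(\kappa k)$ (Axiotis and Sviridenko, 2021, 2022). To our knowledge, no bound sublinear in $\kappa$ was known for (1) with general losses on Gaussian designs.

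The closest precedent for our exponent concerns the maximum $\ell_1$-margin classifier. Its analysis on noiseless Gaussian data involves the scale $(n\|w^*\|_1)^{2/3}$, up to logarithms, where $w^*$ is the unit normal of the true halfspace (Stojanovic, Donhauser and Yang, 2022). Theorem 2 obtains a sparsity bound of this order for all convex losses at once.

We borrow several tools. Sparsification by sampling is Maurey's method (Pisier, 1981), and its use for counting small margins follows Schapire et al. (1998). Counts of this kind also appear in work on hyperplane tessellations (Plan and Vershynin, 2014). Shrinking $\ell_1$ balls were used by Agarwal, Negahban and Wainwright (2012). Rounding by counting tight constraints is in the style of Beck and Fiala (1981).

Our lower bounds embed three known hard instances into regular designs. They are the Laplacian quadratic of Lin et al. (2026), the negative-spike reduction of Kelner et al. (2024) and Buhai, Ding and Tiegel (2024), and the decoy example of Foster, Karloff and Thaler (2015), as interpreted by Axiotis and Sviridenko (2021).

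## 3. The Localized FoBa Algorithm

The algorithm maintains a $k$-sparse center $c$ and a radius $r$. Its forward step adds many features at once, by minimizing a pessimistic version of $Q$ over an $\ell_1$ ball $B$ of radius $R$ around $c$. Its backward step removes features by rounding to a grid of width $h=R/p$. There are two variants.

**Randomized variant (LoFoBa-rnd).** Let $p=\lceil C\kappa^{2/3}k\rceil$ and $\sigma^2=4\pi AR^2/p$. The forward step minimizes

$$\tilde Q(z)=\frac1n\sum_i\mathbb E\,l_i(x_i^\top z+\sigma G)+\frac\mu2\|z\|^2 \tag{3}$$

over $z\in B$. The backward step uses stratified sampling. Given $w$ with $\|w\|_1\le R$, cover $[0,R)$ by consecutive intervals of lengths $|w_1|,\dots,|w_d|,R-\|w\|_1$. Label them $\operatorname{sign}(w_1)e_1,\dots,\operatorname{sign}(w_d)e_d,0$. Cut $[0,R)$ into $p$ cells of length $h$, and let $\xi_\nu$ be the label of an independent uniform point of cell $\nu$. Define

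$$\operatorname{Samp}(w)=h\sum_{\nu=1}^p\xi_\nu .$$

**Vertex variant (LoFoBa-vtx).** Let $p=\lceil256\,n^{2/3}(kL)^{1/3}\rceil$ and $\sigma^2=5ALR^2/p$. The forward step minimizes the jointly convex function

$$\tilde Q(z,t)=\frac1n\sum_i\frac{l_i(x_i^\top z+t_i)+l_i(x_i^\top z-t_i)}2+\frac\mu2\|z\|^2 \tag{4}$$

over $z\in B$ and $t\in[0,2\sigma]^n$, subject to $\sum_i(2\sigma-t_i)\le2\sigma A_2p$.

Let $b_i$ be the slope of the chord of $l_i$ over $[x_i^\top z-t_i,\,x_i^\top z+t_i]$, with $b_i=0$ if $t_i=0$. Put $g=\frac1n\sum_ib_ix_i+\mu z$ and $w=z-c$. The backward step takes any vertex $u$ of the following polytope, which contains $0$:

$$
\begin{gathered}
h\lfloor w_j/h\rfloor\le w_j+u_j\le h\lceil w_j/h\rceil\quad(j\le d),\qquad |x_i^\top u|\le t_i\quad(i\le n),\\
\textstyle\sum_j\operatorname{sign}(w_j)u_j=0,\qquad g^\top u=0.
\end{gathered}\tag{5}
$$

> **Algorithm 1: LoFoBa (rnd / vtx)**
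>
> **Input:** $k$, a radius $r_0$, a number of rounds $N$, and (rnd only) a number of draws $M$.
>
> 1. Set $c=0$ and $r=r_0$.
> 2. Repeat $N$ times, with $R=\sqrt{2k}\,r$ and $B=\{z:\|z-c\|_1\le R\}$:
>    - *Forward step.* Obtain $z$ by minimizing (3) [rnd] or (4) [vtx].
>    - *Backward step.* Store $M$ independent copies of $c+\operatorname{Samp}(z-c)$ [rnd], or store $z+u$ [vtx].
>    - *Localization.* Find $z^*\in\arg\min_BQ$. Set $c\leftarrow H_k(z^*)$ and $r\leftarrow r/2$.
> 3. Store $c$ and a minimizer of $Q$ over $\{\beta:\operatorname{supp}\beta\subseteq\operatorname{supp}c,\ \|\beta\|\le r_0\}$.
>
> **Output:** the stored vector $\hat\beta$ with the smallest objective.

The method rests on a dichotomy. Let $\bar\beta$ solve (1). If $z^*$ is close to $\bar\beta$, the search region can shrink. Otherwise, consider their midpoint. By convexity, its $i$th prediction can absorb any centered perturbation of size $|x_i^\top(z^*-\bar\beta)|/2$, however curved $l_i$ is.

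Rounding perturbs predictions by about $\tau r$, where $\tau=\sqrt{k/p}$. Only an $O(\tau)$ fraction of the rows cannot absorb this. After normalizing $\lambda^-+\mu=1$, those rows cost $O(\kappa\tau^3r^2)$ in total, while strong convexity saves order $r^2$. Thus $\tau\approx\kappa^{-1/3}$ is enough.

We state the results for exact solutions of the convex subproblems. If these are solved to additive accuracy $\varepsilon$, the same proofs add at most $3\varepsilon$ to the objective. For weighted least squares, every subproblem is a convex quadratic or linear program.

## 4. Theoretical Analysis

We first state the upper bounds and compare them with existing results. We then show that weighted least squares already forces the exponent $2/3$. All proofs are in the Appendix.

### 4.1 Upper Bounds on Sparsity and Objective Error

Let $\bar\beta$ be any $k$-sparse vector with $\|\bar\beta\|\le r_0$. We say that $\hat\beta$ **matches** $\bar\beta$ if both of the following hold:

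- $Q(\hat\beta)\le\max\{Q(\beta):\|\beta-\bar\beta\|\le2^{-N}r_0\}$;
- $Q(\hat\beta)\le Q(\bar\beta)$ whenever $2^{-N}r_0<\min_{j\in\operatorname{supp}\bar\beta}|\bar\beta_j|$.

Thus the radius and the accuracy affect only the number of rounds, and only logarithmically.

**Theorem 1.** *Let $X$ be $K$-regular. With probability at least $1-2/d$ over $X$, the following holds simultaneously for all $k,\kappa$ with $n\ge C\kappa kL$, all $Q$ with curvature ratio $\kappa$, and all $\bar\beta$. The output of LoFoBa-rnd satisfies*

$$\|\hat\beta\|_0\le k+\lceil C\kappa^{2/3}k\rceil,$$

*and it matches $\bar\beta$ with probability at least $1-2^{-M}$ over the draws.*

**Theorem 2.** *Let $X$ be $K$-regular. With probability at least $1-2/d$ over $X$, the following holds simultaneously for all $k\le n/L$, all convex $l_1,\dots,l_n$, all $\mu\ge0$, and all $\bar\beta$. The output of LoFoBa-vtx matches $\bar\beta$ and satisfies*

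$$\|\hat\beta\|_0=O\big(n^{2/3}(kL)^{1/3}\big).$$

Using Theorem 1 when it applies and Theorem 2 otherwise gives a single bound.

**Corollary 1.** *For every $n\ge kL$, one can match $\bar\beta$ with $O\big(kL\min\{\kappa,\,n/(kL)\}^{2/3}\big)$ features.*

### 4.2 Comparison for the General Convex Case

The table lists guarantees on Gaussian designs, with constants omitted.

| Method | Losses | Features | Samples | Objective error |
|---|---|---|---|---|
| Liu et al. (2014) | ratio $\kappa$ | $\kappa^3k$ | $\kappa^3k\log d$ | depends on noise and weak coefficients |
| Axiotis and Sviridenko (2021, 2022) | ratio $\kappa$ | $\kappa k$ | $\kappa k\log d$ | arbitrarily small |
| Theorem 1 | ratio $\kappa$ | $\kappa^{2/3}k$ | $\kappa k\log d$ | arbitrarily small |
| Theorem 2 | any convex | $n^{2/3}(k\log d)^{1/3}$ | $k\log d$ | arbitrarily small |

Theorem 1 cannot be obtained by estimating the restricted condition number more carefully. Take $\mu=0$ and $l_i(a)=\phi(a-x_i^\top\bar\beta)$, where $\phi(0)=\phi'(0)=0$, $\phi''=\kappa$ on a tiny interval around $0$, and $\phi''=1$ elsewhere. The Hessian is $\kappa X^\top X/n$ at $\bar\beta$ and $X^\top X/n$ at $\bar\beta/2$. Both points are $k$-sparse and have objective at most $Q(0)$. The restricted condition number is therefore at least $\kappa$.

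### 4.3 A Special Case: Weighted Least Squares

Let $\mu=0$ and $l_i(a)=\omega_i(a-y_i)^2/2$, where the triples $(x_i,\omega_i,y_i)$ are i.i.d. An algorithm **achieves sparsity $s$ with error $\varepsilon$** on a class of distributions if, for each member, it returns with probability at least $2/3$ an $s$-sparse vector whose objective is at most the value (1) plus $\varepsilon$. As usual in average-case reductions, we treat Gaussian samples as exact real numbers.

We use the randomized Small-Set Expansion Hypothesis (Raghavendra and Steurer, 2010), in the form of Lin et al. (2026, Hypothesis 2.1).

**SSEH.** For each $\eta\in(0,1/2)$ there is $\delta>0$ for which no randomized polynomial-time algorithm solves the following problem. Given a symmetric doubly stochastic rational $d\times d$ matrix $W$ and $k=\delta d$, distinguish:

- YES: $\mathbf 1_S^\top W\mathbf 1_S\ge(1-\eta)k$ for some set $S$ of size $k$;
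- NO: $\mathbf 1_S^\top W\mathbf 1_S\le\eta k$ for every set $S$ of size $k$.

**Theorem 3.** *Assume SSEH. Fix $\kappa\ge2^{12}$ and a polynomial sample size $n(d)\ge d^2$, and let the weights lie in $\{1,\kappa\}$. No randomized polynomial-time algorithm achieves, with error $1$:*

*(a) sparsity $\kappa^{2/3}k/128$ on isotropic $3$-regular designs;*

*(b) sparsity $\kappa k/128$ on isotropic designs that are only required to satisfy the first condition of (2), with $K=3$.*

Part (a) matches Theorem 1 up to a constant. Part (b) shows that the second condition of (2) cannot be omitted.

Next consider *negative-spike sparse PCA*. The task is to distinguish $m$ samples of $N(0,I_d)$ from $m$ samples of $N(0,I_d-(1-\frac1{16k})vv^\top)$, where $v$ is an unknown $k$-sparse unit vector. Efficient tests are conjectured to need $m\ge k^{2-o(1)}$ in high dimension. Kelner et al. (2024) and Buhai et al. (2024) give low-degree evidence for hardness with such near-critical spikes.

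**Theorem 4.** *Fix $\gamma\in(0,2/3)$. Suppose a polynomial-time algorithm achieves sparsity $k(n/k)^{2/3-\gamma}\operatorname{polylog}(d)$ with error $1/n$ on $3$-regular designs with weights in $\{0,1\}$, whenever $n\ge kL$. Then, for each fixed integer $a\ge3$ and $d=k^a$, negative-spike sparse PCA has a polynomial-time test with $m=\lceil k^{2-\gamma}\rceil$ samples, level $o(1)$ and power at least $2/3-o(1)$.*

These two reductions use mixtures of two Gaussians. For FoBa itself, the standard Gaussian design suffices and no hypothesis is needed.

Recall that FoBa-gdt adds the feature with the largest absolute partial derivative, while FoBa-obj adds the one with the largest one-coordinate decrease. Both then refit. A feature is deleted only if zeroing it costs less than half the recorded forward gain.

**Theorem 5.** *Fix $\kappa\ge1$, $k\ge2$ and $d\ge(1+\kappa^{2/3})k$. There is a distribution with $x\sim N(0,I_d)$ and weights in $\{1,\kappa\}$ for which the following holds with probability tending to $1$ as $n\to\infty$. Neither FoBa-obj nor FoBa-gdt reaches the value (1) before its feature pool has exceeded $\kappa^{2/3}k/11$.*

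## 5. Application: Classification and Robust Regression

Both upper bounds allow the responses to be chosen after seeing $X$.

For logistic regression with ridge parameter $0<\mu\le1$, we have $\kappa=1+1/(4\mu)$. Theorem 1 matches the best $k$-sparse fit with $O(\mu^{-2/3}k)$ features when $n\gtrsim kL/\mu$. The condition-number bounds above give $O(k/\mu)$.

Theorem 2 covers the hinge, absolute, quantile and Poisson losses without regularization. For each of them, $o(n)$ features suffice as soon as $n/(k\log d)\to\infty$. The number of features depends neither on the accuracy nor on $\|\bar\beta\|$.

## 6. Conclusion

On regular random designs with enough samples, ill-conditioning of the loss costs a factor $\kappa^{2/3}$ in sparsity. This is optimal for efficient algorithms under SSEH. The same exponent appears in a bound that requires no curvature assumptions.

Three questions remain open. We do not know whether unmodified FoBa attains $O(\kappa^{2/3}k)$. Bernoulli designs violate (2) and are not covered. Finally, for the standard Gaussian design alone, our lower bound applies to FoBa and not to all efficient algorithms.

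# Appendix: Proofs

Lemmas 1–3 show that every approximately sparse direction has few small margins. Lemma 4 reduces both upper bounds to the analysis of one round. Parts B and C analyze that round for the two variants, and Part D proves the lower bounds.

## A. Properties of the Design and of Localization

**Lemma 1.** *With probability at least $1-2/d$, the following hold for every integer $p\ge1$, every $J\subseteq[d]$ with $|J|\le p$, and every nonzero $w\in\mathbb Z^d$ with $\|w\|_1\le p$.*

*(a) $\sum_i(\|x_{i,J}\|^2-Ap)_+\le A(pL+ne^{-p})$.*

*(b) $\#\{i:|x_i^\top w|\le\tau\|w\|\}\le A(\tau n+pL)$ for all $\tau>0$.*

*(c) If $n\le d^2$, then $\sum_{i\in I}(x_i^\top w)^2\le ApL\|w\|^2$ for all $I\subseteq[n]$ with $|I|\le p$.*

*Proof.* For fixed $p$ there are at most $e^{pL}$ choices of $J$, and at most $e^{pL}$ choices of $w$.

(a) The unit sphere of $\mathbb R^J$ has a $1/2$-net of size at most $5^p$. The norm $\|x_{i,J}\|$ is at most twice the largest inner product of $x_i$ with a net point. Hence

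$$\mathbb E\exp\big(\|x_{i,J}\|^2/(4K^2)\big)\le2\cdot5^p\le e^{3p}.$$

So $Y_i=(\|x_{i,J}\|^2/(4K^2)-4p)_+$ satisfies $\mathbb Ee^{Y_i}\le1+e^{-p}$. By independence, $\sum_iY_i\le ne^{-p}+2pL$ except with probability $e^{-2pL}$. Multiplying by $4K^2$ gives (a).

(b) The probability that at least $m$ rows satisfy $|x_i^\top w|\le m\|w\|/(e^2Kn)$ is at most

$$\binom nm\Big(\frac m{e^2n}\Big)^m\le e^{-m}.$$

Except with probability $2e^{-2pL}$, this occurs for no $m\ge2pL$. The count in (b) is then at most $\max\{2pL,\,e^2K\tau n\}$.

(c) By (2), $\mathbb E\exp\big(\sum_{i\in I}(x_i^\top w)^2/(K^2\|w\|^2)\big)\le2^p\le e^{pL}$. The exponent therefore exceeds $5pL$ with probability at most $e^{-4pL}$. There are at most $(n+1)^p\le e^{2pL}$ sets $I$.

The total failure probability is at most $\sum_{p\ge1}4e^{-pL}=2/d$. ∎

For the rest of Parts A–C, fix $X$ in this event. The event does not involve the losses.

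**Lemma 2.** *The vector $w'=\operatorname{Samp}(w)$ satisfies*

$$\mathbb Ew'=w,\qquad \|w'\|_0\le p,\qquad \|w'\|_1\le R,\qquad \mathbb E\|w'-w\|^2\le R^2/p.$$

*Let $(\xi'_\nu)$ be an independent copy of $(\xi_\nu)$, and let $J=\bigcup_\nu\operatorname{supp}(\xi_\nu-\xi_\nu')$. Then $|J|\le2p$ and, for every $x$,*

$$\sum_\nu\big(x^\top(\xi_\nu-\xi'_\nu)\big)^2\le4\|x_J\|^2.$$

*Proof.* The first four claims follow from the construction, independence, and $\|\xi_\nu\|\le1$. Each $\xi_\nu-\xi_\nu'$ has at most two nonzero entries, equal to $\pm1$. So $|J|\le2p$, and the $\nu$th term is at most twice the sum of $x_j^2$ over those entries. An index $j$ occurs only if cell $\nu$ meets interval $j$ without being contained in it. There are at most two such cells for each $j$. ∎

**Lemma 3 (Few small margins).** *There is $A_1\ge1$ such that, for all $v\ne0$ and $t>0$,*

$$\#\{i:|x_i^\top v|\le t\}\le A_1\Big(\frac{nt}{\|v\|}+\frac{L\|v\|_1^2}{t^2}\Big).$$

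*Proof.* Let $I$ be this set of rows and $m=|I|$. We may assume $t<\|v\|$ and $m\ge L+nt/\|v\|$, since otherwise the bound is immediate. Let $v'=\operatorname{Samp}(v)$, formed with $R=\|v\|_1$ and $p=\lceil160AR^2/t^2\rceil$. Then $ne^{-2p}\le n/p\le m$. By Lemma 1(a), every $J$ with $|J|\le2p$ satisfies

$$\sum_{i\in I}\|x_{i,J}\|^2\le2Apm+A(2pL+m)\le5Apm.$$

Lemma 2 now gives

$$\mathbb E\sum_{i\in I}\big(x_i^\top(v'-v)\big)^2=\frac{h^2}2\,\mathbb E\sum_{i\in I}\sum_\nu\big(x_i^\top(\xi_\nu-\xi_\nu')\big)^2\le\frac{10AR^2m}p\le\frac{t^2m}{16},$$

as well as $\mathbb E\|v'-v\|^2\le\|v\|^2/16$. By Markov's inequality, some realization satisfies both

$$\sum_{i\in I}\big(x_i^\top(v'-v)\big)^2\le t^2m/4\qquad\text{and}\qquad\|v'-v\|\le\|v\|/2.$$

For this realization, at least $3m/4$ rows have $|x_i^\top v'|\le2t\le(4t/\|v\|)\|v'\|$. Apply Lemma 1(b) to the integer vector $v'/h$ to obtain $3m/4\le A(4nt/\|v\|+pL)$. The claim follows because $p\le161AR^2/t^2$. ∎

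Call a round **wide** if $\|c-\bar\beta\|\le r$ at its start and $\|z^*-\bar\beta\|>r/4$.

**Lemma 4 (Localization).** *If no round is wide, then $\hat\beta$ matches $\bar\beta$.*

*Proof.* Initially $\|c-\bar\beta\|\le r$. If this holds in a round that is not wide, then

$$\|H_k(z^*)-\bar\beta\|\le2\|z^*-\bar\beta\|\le r/2,$$

because $H_k(z^*)$ is a nearest $k$-sparse vector to $z^*$. By induction, the final center is within $2^{-N}r_0$ of $\bar\beta$. If this is smaller than every nonzero $|\bar\beta_j|$, then $\operatorname{supp}\bar\beta\subseteq\operatorname{supp}c$. In that case $\bar\beta$ is feasible for the final refit. ∎

It remains to show that a wide round stores a vector with objective at most $Q(\bar\beta)$. In such a round $\bar\beta\in B$, since $c-\bar\beta$ is $2k$-sparse. Define

$$z^\circ=\frac{z^*+\bar\beta}2\in B,\qquad v=\frac{z^*-\bar\beta}2,\qquad Q_{\rm av}=\frac{Q(z^*)+Q(\bar\beta)}2\le Q(\bar\beta).$$

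Also let $a_i=|x_i^\top v|$ and $f_i(t)=\frac12\big(l_i(x_i^\top z^\circ+t)+l_i(x_i^\top z^\circ-t)\big)$. Each $f_i$ is even and convex, hence nondecreasing on $[0,\infty)$. Moreover,

$$Q_{\rm av}=\frac1n\sum_if_i(a_i)+\frac\mu2\|z^\circ\|^2+\frac\mu2\|v\|^2. \tag{6}$$

Since $\|v\|\ge r/8$ and $\|v\|_1\le\sqrt{2k}\,r$, Lemma 3 gives, for all $t>0$,

$$m(t):=\#\{i:a_i\le t\}\le A_1\Big(\frac{8nt}r+\frac{2kLr^2}{t^2}\Big). \tag{7}$$

## B. Proofs for LoFoBa-rnd

Scaling $Q$ does not change the algorithm, so assume $\lambda^-+\mu=1$. Then $\lambda^+\le\kappa$. Throughout this part, $n\ge C\kappa kL$ and $C\ge1$.

**Lemma 5 (Backward step).** *For $z\in B$, the vector $\beta=c+\operatorname{Samp}(z-c)$ lies in $B$ and satisfies $\mathbb EQ(\beta)\le\tilde Q(z)+2\sigma^2$.*

*Proof.* Membership in $B$ follows from Lemma 2. By Jensen's inequality,

$$\mathbb E\,l_i(x_i^\top\beta)\le\mathbb E\,l_i\Big(x_i^\top z+h\sum_\nu x_i^\top(\xi_\nu-\xi'_\nu)\Big).$$

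The summands are independent and symmetric, so we may multiply them by the signs of independent standard Gaussians $G_\nu$. Since $\operatorname{sign}G_\nu=\sqrt{\pi/2}\;\mathbb E[G_\nu\mid\operatorname{sign}G_\nu]$, a second use of Jensen's inequality gives

$$\mathbb E\,l_i(x_i^\top\beta)\le\mathbb E\,l_i\big(x_i^\top z+\sqrt{V_i}\,G\big).$$

Here $G$ is independent of

$$V_i=\frac{\pi h^2}2\sum_\nu\big(x_i^\top(\xi_\nu-\xi_\nu')\big)^2\le2\pi h^2\|x_{i,J}\|^2.$$

For fixed $a$ and $V\ge0$,

$$\mathbb E\,l_i(a+\sqrt V G)\le\mathbb E\,l_i(a+\sigma G)+\tfrac\kappa2(V-\sigma^2)_+.$$

To see this, write the Gaussian with the larger variance as the other plus an independent Gaussian. Then use convexity if $V\le\sigma^2$, and smoothness otherwise.

Since $\sigma^2=2\pi h^2\cdot2Ap$ and $|J|\le2p$, Lemma 1(a) yields $\sum_i(V_i-\sigma^2)_+\le\sigma^2(L+ne^{-2p})$. The expected average loss thus exceeds its counterpart in (3) by at most

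$$\tfrac12\sigma^2\big(\kappa L/n+\kappa e^{-2p}\big)\le\sigma^2,$$

where we used $\kappa\le p^{3/2}$. The ridge term adds at most $\mu R^2/(2p)\le\sigma^2$. ∎

**Lemma 6 (Forward step).** *If $C$ is large enough, then $\tilde Q(z^\circ)\le Q_{\rm av}-2\sigma^2$ in every wide round.*

*Proof.* For $t\ge0$ we have $\lambda^-t\le f_i'(t)\le\kappa t$. Integrating gives

$$f_i(t)\le f_i(a_i)+\tfrac{\lambda^-}2(t^2-a_i^2)+\tfrac\kappa2(t^2-a_i^2)_+. \tag{8}$$

Let $t_0=r/(32A_1)$. By (7), $m(t_0)\le n/4+2048A_1^3kL\le n/2$ for large $C$. Hence both $\frac1n\sum_ia_i^2$ and $\|v\|^2$ are at least $t_0^2/2$, and

$$\frac{\lambda^-}{2n}\sum_ia_i^2+\frac\mu2\|v\|^2\ge\frac{t_0^2}4.$$

Also by (7),

$$\sum_i(t^2-a_i^2)_+\le t^2m(t)\le A_1(8nt^3/r+2kLr^2).$$

Substitute $t=\sigma|G|$ in (8), average over $i$ and $G$, and use (6) and $\mathbb E|G|^3\le2$. This gives

$$\tilde Q(z^\circ)-Q_{\rm av}+2\sigma^2\le-\frac{t_0^2}4+\frac{5\sigma^2}2+\frac{8A_1\kappa\sigma^3}r+\frac{A_1\kappa kLr^2}n.$$

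We have $\sigma^2\le8\pi Ar^2/(C\kappa^{2/3})$ and $\kappa kL/n\le1/C$. Each positive term is therefore $O(r^2/C)$, uniformly in $\kappa$. The right side is negative for large $C$. ∎

**Proof of Theorem 1.** Every stored vector has at most $k+p$ nonzero entries. The centers do not depend on the draws, so by Lemma 4 it suffices to consider one wide round.

In that round, Lemmas 5 and 6 give $\mathbb EQ(\beta)\le Q_{\rm av}$ for each draw. Since $\beta\in B$, the variable $Q(\beta)-Q(z^*)$ is nonnegative. Its mean is at most $\frac12(Q(\bar\beta)-Q(z^*))$. Markov's inequality shows that $Q(\beta)\le Q(\bar\beta)$ with probability at least $1/2$. Hence all $M$ draws fail with probability at most $2^{-M}$. ∎

## C. Proofs for LoFoBa-vtx

Set $A_2=A_1(16\sqrt{10A}+1)$. Since $n\ge kL$, we have $p\ge256k$.

**Lemma 7 (Forward step).** *In a wide round, the minimum of (4) is at most $Q_{\rm av}-\frac\mu2\|v\|^2$.*

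*Proof.* Take $z=z^\circ$ and $t_i=\min\{2\sigma,a_i\}$. We have $\sigma^2=10AkLr^2/p$ and $n\sqrt{kL}\le p^{3/2}$. So (7) gives

$$m(2\sigma)\le A_1\Big(16n\sqrt{10AkL/p}+\frac p{20A}\Big)\le A_2p.$$

Thus $(z,t)$ is feasible. The bound follows from $f_i(t_i)\le f_i(a_i)$ and (6). ∎

**Lemma 8 (Backward step).** *In every round, each vertex $u$ of (5) satisfies*

$$Q(z+u)\le\tilde Q(z,t)+\frac{\mu r^2}{128},\qquad\|z+u\|_0\le k+(2A_2+2)p+2.$$

*Proof.* The coordinate constraints prevent sign changes and keep the zero entries of $w$ at zero. The first equality constraint then gives $\|w+u\|_1=\|w\|_1\le R$. Consequently,

$$\|u\|_\infty\le h,\qquad\|u\|_1\le2ph,\qquad\|u\|^2\le2R^2/p\le r^2/64.$$

Since $|x_i^\top u|\le t_i$, each $l_i$ lies below its chord at $x_i^\top(z+u)$. Summing gives

$$Q(z+u)\le\tilde Q(z,t)+g^\top u+\tfrac\mu2\|u\|^2.$$

As $g^\top u=0$, this proves the first claim.

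If $n>d^2$, then $p>d$ and the second claim is trivial. Suppose $n\le d^2$. The vector $u/h$ is a convex combination of vectors in $\{-1,0,1\}^d$ with at most $2p$ nonzero entries. By convexity and Lemma 1(c), applied with $2p$, every $I$ with $|I|\le 2p$ satisfies

$$\sum_{i\in I}(x_i^\top u)^2\le4ALR^2<p\sigma^2.$$

So fewer than $p$ rows have $|x_i^\top u|\ge\sigma$. By the constraint on $t$, at most $2A_2p$ rows have $t_i<\sigma$. Therefore at most $(2A_2+1)p$ rows are tight in (5).

Suppose more than $(2A_2+1)p+2$ coordinates of $w+u$ lay strictly inside their grid intervals. Then some nonzero direction supported on them would preserve all tight rows and both equalities. We could move $u$ both ways along this direction within (5), which is impossible at a vertex.

Every other nonzero entry of $w+u$ has magnitude at least $h$, so there are at most $p$ of those. Adding the $k$ entries of $c$ proves the second claim. ∎

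**Proof of Theorem 2.** Lemma 8 gives the sparsity bound. If no round is wide, apply Lemma 4. In a wide round $\|v\|^2\ge r^2/64$, so Lemmas 7 and 8 give $Q(z+u)\le Q_{\rm av}\le Q(\bar\beta)$. ∎

## D. Proofs of the Lower Bounds

We use two standard facts (Vershynin, 2012), each holding with probability $1-o(1)$.

- For i.i.d. isotropic rows with bounded sub-Gaussian norm and $d\to\infty$, $n/d\to\infty$, the sample covariance is $I+o(1)$ in operator norm.
- For $m$ standard Gaussian rows and $s\log d=o(m)$, every $s$-sparse $u$ satisfies $\frac1m\sum_i(x_i^\top u)^2\ge\|u\|^2/2$.

The next lemma concerns the quadratic of Lin et al. (2026). We give a short proof with the explicit constants that we need.

**Lemma 9.** *Let $0<\theta\le1/16$, $\Lambda=1/(16\theta)$, $\eta=\theta/(2\Lambda)$ and $k\ge2$. For an SSEH instance $W$, define*

$$f(\beta)=(\beta-\mathbf 1/\theta)^\top\big((1+\theta)I-W\big)(\beta-\mathbf 1/\theta).$$

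*In the YES case, some $k$-sparse $\beta$ has $f(\beta)\le d/\theta-k/(2\theta)$. In the NO case, every $\beta$ with $\|\beta\|_0\le\Lambda k$ has $f(\beta)\ge d/\theta-k/(4\theta)$.*

*Proof.* Since $W\mathbf 1=\mathbf 1$,

$$f(\beta)=d/\theta-2\,\mathbf 1^\top\beta+\beta^\top\big((1+\theta)I-W\big)\beta.$$

In the YES case, take $\beta=\mathbf 1_S/(2\theta)$ and use $\eta\le\theta$.

In the NO case, choose $T\supseteq\operatorname{supp}\beta$ with $k\le|T|\le\Lambda k$. A uniform $k$-subset of $T$ contains any given one or two elements with probability at least $1/(2\Lambda^2)$. Hence

$$\mathbf 1_T^\top W\mathbf 1_T\le2\Lambda^2\eta k=\Lambda\theta k.$$

Work in $\mathbb R^T$, with $H=(1+\theta)I-W_{TT}\succeq\theta I$ and $b=W_{TT}\mathbf 1$. The entries of $b$ lie in $[0,1]$, so $\|b\|^2\le\Lambda\theta k$. From $(1+\theta)\mathbf 1=H\mathbf 1+b$ we obtain

$$(1+\theta)\|H^{-1/2}\mathbf 1\|\le\sqrt{\mathbf 1^\top H\mathbf 1}+\|b\|/\sqrt\theta\le\sqrt{(1+\theta)\Lambda k}+\sqrt{\Lambda k}.$$

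Thus $f(\beta)\ge d/\theta-\mathbf 1^\top H^{-1}\mathbf 1\ge d/\theta-4\Lambda k$, as claimed. ∎

**Proof of Theorem 3.** For (a), set $q=\tau=\kappa^{-1/3}$. For (b), set $q=1/2$ and $\tau=\kappa^{-1/2}$. Let

$$\alpha=(\kappa-1)q/3,\qquad\theta=\tau^2+1/\alpha.$$

Then $\theta\le8\kappa^{-2/3}$ in (a) and $\theta\le8/\kappa$ in (b). In both cases $\theta\le1/16$, and $\Lambda k$ is at least the sparsity in the statement. Take an SSEH instance with the $\eta$ of Lemma 9, and put

$$\Sigma=\tfrac13\big((1+\tau^2)I-W\big),\qquad\Sigma'=\frac{I-q\Sigma}{1-q}.$$

Then $(\tau^2/3)I\preceq\Sigma\preceq I$ and $I\preceq\Sigma'\preceq2I$.

With probability $q$, draw $x\sim N(0,\Sigma)$ and set $\omega=\kappa$. Otherwise draw $x\sim N(0,\Sigma')$ and set $\omega=1$. Let $y=x^\top\mathbf 1/\theta$.

The row $x$ is isotropic. Both components have variance at most $2$ in every unit direction, so the first condition of (2) holds with $K=3$. In case (a), every unit $v$ also satisfies

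$$\mathbb P(|x^\top v|\le t)\le t\,(q\sqrt3/\tau+1)\le3t.$$

The weighted covariance is

$$\mathbb E\,\omega xx^\top=I+(\kappa-1)q\Sigma=\alpha\big((1+\theta)I-W\big).$$

Apply the first standard fact to the whitened rows $\sqrt{\omega_i}\,x_i$. Since $\kappa$ is fixed and $n\ge d^2$, with probability $1-o(1)$ we have $Q(\beta)=(1+o(1))\,\alpha f(\beta)/2$ uniformly in $\beta$.

Run the supposed algorithm, and accept if its output satisfies $\|\beta\|_0\le\Lambda k$ and $f(\beta)<d/\theta-k/(4\theta)$. By Lemma 9, a NO instance is never accepted. On a YES instance, with probability at least $2/3-o(1)$, the output has the required sparsity and

$$f(\beta)\le d/\theta-k/(2\theta)+o(d).$$

Since $k=\delta d$, this output is accepted for large $d$. Repeating the test contradicts SSEH. ∎

**Proof of Theorem 4.** Let $\tau=1/(4\sqrt k)$ and $n=\lfloor m/(2\tau)\rfloor$. Build $n$ rows as follows. With probability $\tau$, use the next unused sample and give it weight $1$. Otherwise use a fresh standard Gaussian vector with weight $0$. With probability $1-o(1)$, this uses $m'=(1/2+o(1))m$ samples, so the supply does not run out.

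The given samples have variance in $[\tau^2,1]$ in every unit direction. The mixture is therefore $3$-regular, as in the preceding proof, and remains so after a column is deleted.

For each $j$, run the supposed algorithm with column $j$ as the response and the other columns as the design. Let $s$ be its promised sparsity. View its output as $\beta\in\mathbb R^d$ with $\beta_j=0$, and put $u=e_j-\beta$. Accept if, for some $j$, the vector $u$ is $(s+1)$-sparse and the mean of $(x_i^\top u)^2$ over the $m'$ used samples is at most $1/4$.

In the spiked case, some $j$ has $v_j^2\ge1/k$. The vector $u=v/v_j$ corresponds to a $k$-sparse $\beta$, and on the used samples $x_i^\top u$ has variance $\tau^2/v_j^2\le1/16$. Its empirical mean square is at most $1/8$ with probability $1-o(1)$. An objective error of $1/n$ adds only $2/m'$ to this mean. So the test accepts with probability at least $2/3-o(1)$.

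In the null case, $n/k=O(k^{3/2})$ gives

$$s\le k^{2-3\gamma/2}\operatorname{polylog}(d)=o(m/\log d).$$

By the second standard fact, with probability $1-o(1)$ every $(s+1)$-sparse $u$ with $u_j=1$ has mean square at least $1/2$. The test then rejects. ∎

**Proof of Theorem 5.** Let $S=\{1,\dots,k\}$ and $v=\mathbf 1_S/\sqrt k$. Set $\omega=\kappa$ if $|x^\top v|\le\kappa^{-1/3}$, and $\omega=1$ otherwise. Then

$$H:=\mathbb E\,\omega xx^\top=a(I-vv^\top)+b\,vv^\top.$$

Bounding the Gaussian density on $[-1,1]$ gives

$$a=\mathbb E\omega\ge0.48\,\kappa^{2/3},\qquad b=\mathbb E\,\omega(x^\top v)^2\le1+\frac2{3\sqrt{2\pi}}\le1.27.$$

Let $g$ equal $1$ on $S$ and $2$ off $S$, and set $y=x^\top H^{-1}g$. As $n\to\infty$, the coefficients of $Q(\beta)-Q(0)$ converge to those of $\frac12\beta^\top H\beta-g^\top\beta$.

Consider this limit, at a pool of $t$ features outside $S$.

- An unused feature outside $S$ has absolute derivative $2$ and gain $2/a$.
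- A feature in $S$ has absolute derivative $1$ and gain $1/(2H_{jj})\le1/a$.
- Zeroing a selected feature costs $2/a$, which exceeds half the forward gain.

Both algorithms therefore keep adding features outside $S$ while any remain, and they delete none. After $t$ steps the objective has fallen by $2t/a$. The best vector supported on $S$ lowers it by $k/(2b)$, which is strictly more whenever $t\le\kappa^{2/3}k/11$.

These comparisons are strict and involve finitely many pools. They therefore hold for the empirical objective with probability tending to $1$. A stopping threshold can only end the run earlier. ∎
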